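# Linear Fractional Programming with a Fixed Number of Scenarios and a Random Nominal Distribution: Easy and Hard Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic and distributionally robust linear fractional programs over a polytope with a fixed number $K$ of scenarios. The nominal distribution and the radius are random, and all other data are arbitrary. For the stochastic program, and for Kullback–Leibler, modified $\chi^2$ and Hellinger balls, we find an $\epsilon$-optimal solution in time that is, with high probability, polynomial in the input length and $\log(1/\epsilon)$. For total variation balls with $K\ge3$ this is impossible unless NP $\subseteq$ BPP, because a single instance can encode a 3-SAT formula throughout an open set of nominal distributions and radii. For Wasserstein balls with even $K\ge4$ and a suitable ground metric, a single instance works whenever the nominal probabilities and the radius lie in $[\omega,1]$, for any fixed small $\omega>0$. In that case the randomized exponential time hypothesis forces a running time of $\epsilon^{-\Omega(K)}$, which matches second order cone branch and bound up to a constant factor in the exponent.

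**Key words.** Linear fractional programming, distributionally robust optimization, smoothed analysis, branch and bound, computational complexity

**AMS subject classifications.** 90C26, 90C32, 90C60

## 1. Introduction

Our subject is the problem

$$\vartheta^*:=\min_{x\in\mathcal X}\ \max_{q\in\mathcal U}\ \sum_{k=1}^K q_k\gamma_k(x),\qquad \gamma_k(x):=\frac{a_k(x)}{b_k(x)},\tag{1.1}$$

where

- (A1) $\mathcal X$ is a non-empty rational polytope.
- (A2) $a_k$ and $b_k$ are rational affine functions, and $b_k>0$ on $\mathcal X$.
- (A3) $K$ is fixed, while the dimension of $\mathcal X$ is part of the input.

We call $(\mathcal X,a,b)$ an *instance* and write $L$ for its encoding length. A feasible point is *$\epsilon$-optimal* if its value is at most $\vartheta^*+\epsilon$.

The ambiguity set $\mathcal U$ lies in the probability simplex $\mathbb S\subset\mathbb R^K$. It is determined by a nominal distribution $p$ and a radius $\Delta$, which an algorithm may read to any number of digits. We treat four cases.

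- **Stochastic program:** $\mathcal U=\{p\}$.
- **Total variation ball:** $\frac12\|q-p\|_1\le\Delta$.
- **Wasserstein ball:** $p$ can be transported to $q$ at cost at most $\Delta$, under a given metric $d$ on the scenarios.
- **Divergence ball:** $\sum_kp_k\phi(q_k/p_k)\le\Delta$, where $\phi(t)$ is $t\ln t-t+1$ (Kullback–Leibler), $(t-1)^2$ (modified $\chi^2$) or $(\sqrt t-1)^2$ (Hellinger).

Kim and Mehrotra (19) solve all of these problems through second order cone approximations. Their Theorem 5.2 gives an iteration bound of order $\epsilon^{-K/2}$, both for the stochastic program and for polyhedral ambiguity sets. Their experiments show two effects that this bound does not explain. In the stochastic case further digits of accuracy are often cheap, and in the robust case running times tend to grow with the radius.

Two ratios already make the stochastic program NP-hard (21), so worst-case hardness does not distinguish the models. However, $(p,\Delta)$ is normally estimated from data. We therefore ask whether (1.1) is tractable for typical $(p,\Delta)$, and whether the answer depends on the ambiguity set.

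### 1.1. Contributions

The first result shows that randomness in $(p,\Delta)$ alone makes four of these models tractable.

**Theorem 1.1.** *Fix $K$. Let $\mathcal U$ be $\{p\}$ or a Kullback–Leibler, modified $\chi^2$ or Hellinger ball. There is a deterministic algorithm that returns an $\epsilon$-optimal solution for every instance, every $p>0$ and all $\Delta,\epsilon\in(0,1)$. For every instance and all $\epsilon,\eta\in(0,1)$, if $(p,\Delta)$ is uniform on $\mathbb S\times(0,1)$, then with probability at least $1-\eta$ its running time is at most*

$$\big(L+\log(1/\epsilon)+1/\eta\big)^{C_K},$$

*where $C_K$ depends only on $K$.*

For a density at most $\kappa$ times the uniform one, replace $\eta$ by $\eta/\kappa$.

The second result shows that polyhedral ambiguity sets can behave in the opposite way. Fix a rational $\omega\in(0,1/K)$ and consider two settings.

- **(TV)** $K\ge3$, $\mathcal U$ is the total variation ball, and
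$$\Omega:=\{(p,\Delta):|p_1-p_2|+\omega\le\Delta\le1-p_1-p_2-\omega\}.$$
- **(W)** $K\ge4$ is even, $\mathcal U$ is the Wasserstein ball for the metric (6.8), which depends only on $K$ and $\omega$, and
$$\Omega:=\{(p,\Delta):\min\nolimits_kp_k\ge\omega,\ \omega\le\Delta\le1\}.$$

**Theorem 1.2.** *In either setting, a 3-CNF formula with $N$ variables can be mapped in polynomial time to an instance and a tolerance $\epsilon$, both independent of $(p,\Delta)$, with the following property. If the formula is satisfiable, then for **every** $(p,\Delta)\in\Omega$, every $\epsilon$-optimal solution can be rounded in polynomial time to a satisfying assignment.*

*The denominators lie in $[1/2,2]$ and the ratios are bounded in terms of $K$ and $\omega$. In setting (W), $\log_2(1/\epsilon)\le CN/K+O_{K,\omega}(1)$ for an absolute constant $C$.*

**Corollary 1.3.** *Suppose that, for every instance and every $\epsilon$, an algorithm finds an $\epsilon$-optimal solution within time $T(L,\epsilon)$ for at least a fixed positive fraction of $\Omega$.*

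1. *In either setting, $T$ is not polynomial in $L$ and $\log(1/\epsilon)$ unless NP $\subseteq$ BPP.*
2. *Under the randomized exponential time hypothesis, there is $c>0$, independent of $K$ and $\omega$, such that $T=\epsilon^{-cK}L^{O(1)}$ is impossible in setting (W).*

In (W), the set $\Omega$ exhausts $\mathbb S\times(0,1)$ up to a null set as $\omega\to0$. In (TV), for any $0<\Delta<1-2/K$ and small $\omega$, it contains a neighborhood of $(p,\Delta)$ with $p$ uniform. For $K=3$ the total variation ball is $\{q\in\mathbb S:|q_k-p_k|\le\Delta\ \forall k\}$, which is also a moment-based set in the sense of (19). Thus each of the three polyhedral families in (19) contains hard cases of this kind.

### 1.2. Organization of this Paper

Section 2 discusses earlier work. Section 3 describes the near-optimal sets of a stochastic program with random $p$. Section 4 gives an algorithm for that program, and Section 5 analyzes it. Section 6 treats polyhedral and divergence-based ambiguity sets. Constants in $O(\cdot)$ depend only on $K$ unless stated otherwise.

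## 2. Literature Review

### 2.1. Linear Fractional Programming

A single ratio reduces to a linear program (8). Matsui (21) proved NP-hardness for two ratios by storing many digits in one variable. We also use that device, but his reduction works with prescribed weights.

For fixed $K$ and under sign assumptions, Depetrini and Locatelli (10) and Mittal and Schulz (22) give approximation schemes that are polynomial in $1/\epsilon$. The bound of (19), and its extension to convex-concave ratios (11), are also powers of $1/\epsilon$. Stronger relaxations are developed in (15).

### 2.2. Distributionally Robust Optimization

We use the duality theory for divergence balls (6; 12). Ji and Lejeune (17) study robust reward-risk ratios. Bose, Sinha and Mai (7) treat robust sums of ratios by mixed-integer conic programming. We know of no earlier result that separates the ambiguity sets above by the typical complexity of (1.1).

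### 2.3. Smoothed Analysis and Geometric Tools

Smoothed analysis is due to Spielman and Teng (23). The tail bound in Theorem 1.1 follows the notion of polynomial smoothed complexity of Beier and Vöcking (5). Kelner and Nikolova (18) analyze low-rank quasi-concave minimization under a random rotation of the objective. Their optimum is a vertex, which need not be true in (1.1).

Lemma 3.1 is a version of the economic cap covering of (13; 4). Our algorithm uses barycentric spanners (2) and greedy set cover (9). The construction in Section 6.1.1 was suggested by the fractal vertical curves in the Heisenberg group studied by Kozhevnikov (20) and by Antonelli and Young (1). We use no result from those two papers.

## 3. Convex Pieces of Near-Optimal Sets

Sections 3–5 concern $\mathcal U=\{p\}$. For later use, we allow $\mathcal X$ to be given by a polynomial-time separation procedure, with dimension and inequalities of encoding length at most $L$. Linear programs over such polytopes are solvable in polynomial time (14, Chapter 6).

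### 3.1. Reformulation

On $\mathcal X$, each $b_k$ lies between $2^{-L^{O(1)}}$ and $2^{L^{O(1)}}$. Split $\mathcal X$ into $L^{O(1)}$ polytopes on which every $b_k$ stays between consecutive powers of two. Rescale each pair $(a_k,b_k)$ on each piece, and then scale all numerators and $\epsilon$ by one common factor. This adds $L^{O(1)}$ to $\log(1/\epsilon)$, and the image of each non-empty piece under $x\mapsto(a(x),b(x))$ becomes a polytope

$$Y\subset[-1,1]^K\times[1,2]^K .$$

For $y=(a,b)\in Y$ and arbitrary $p\in\mathbb R^K$, put

$$f(y,p):=\sum_kp_k\frac{a_k}{b_k},\qquad g(p):=\min_{y\in Y}f(y,p),\qquad S_\delta(p):=\{y\in Y:f(y,p)\le g(p)+\delta\}.$$

The function $g$ is finite and concave. Let $\circ$ denote the coordinatewise product. The key observation is that, for fixed $\lambda\in\mathbb R^K$,

$$f(y,\lambda\circ b)-g(\lambda\circ b)=\lambda^Ta-g(\lambda\circ b)\quad\text{is convex and non-negative on }Y.\tag{3.1}$$

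### 3.2. Caps

Let $B:=[0,1]^K$. A *$\delta$-cap* is a set $\{q\in B:\varphi(q)\le\delta\}$, where $\varphi=\ell-g$, $\ell$ is affine and $\min_B\varphi=0$. Each cap $C$ is a convex body. By John's theorem, there are a point $o_C$ and a centered ellipsoid $E_C$ with $o_C+E_C\subset C\subset o_C+KE_C$.

**Lemma 3.1.** *For every $\delta>0$ there is a countable family of $(4K+4)\delta$-caps, of total volume $O(1)$, such that every $\delta$-cap lies in one of them.*

*Proof.* Call $o_C+\frac12E_C$ the core of $C$. Choose a maximal family of $\delta$-caps $C_i=\{\varphi_i\le\delta\}$ with disjoint cores. It is countable and has total volume at most $(2K)^K$.

Put $C_i^+:=\{q\in B:\varphi_i(q)\le(4K+4)\delta\}$. Shrinking $C_i^+$ by the factor $4K+4$ toward a zero of $\varphi_i$ maps it into $C_i$. Hence $\sum_i\operatorname{vol}C_i^+=O(1)$.

The core of any $\delta$-cap $C=\{\varphi\le\delta\}$ contains a point $z$ of some $C_i$. The affine function $A:=\varphi_i-\varphi+\delta$ is non-negative on $C$, and $A(z)\le2\delta$. For $q\in C$, the point $z-(q-z)/(2K+1)$ also lies in $C$. Evaluating $A$ there gives $A(q)\le(2K+2)A(z)$. Since $\varphi_i\le A$ on $C$, we get $C\subset C_i^+$. ∎

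### 3.3. Regular Distributions

Call $p$ *$(R,\delta)$-regular* if there is a random convex set $N\subset S_{14\delta}(p)$ with $\Pr(y\in N)\ge1/R$ for every $y\in S_\delta(p)$. Membership in $N$ is required to be jointly measurable.

**Theorem 3.2.** *For every $Y$, $\delta>0$ and $\eta\in(0,1)$, a uniform $p\in\mathbb S$ is $(R,\delta)$-regular with probability at least $1-\eta$, where $R=O(\eta^{-K-1})$.*

The bound on $R$ depends on neither $\delta$ nor $Y$.

*Proof.* For $p\in B$, define the symmetric convex body

$$M(p):=\{u\in[-1,1]^K:2g(p)-g(p+2u)-g(p-2u)\le\delta\}.$$

Let $\ell\ge g$ on $\mathbb R^K$ be affine, let $\varphi=\ell-g$, and let $u\in M(p)$. We claim that

$$\varphi(p+u)\le2\varphi(p)+\delta,\qquad\varphi(p)\le2\varphi(p+u)+\delta.\tag{3.2}$$

The first inequality follows from $u/2\in M(p)$ and $\varphi(p-u)\ge0$. For the second, take a subgradient $s$ of $\varphi$ at $p$. Then

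$$0\le\varphi(p+2u)\le2\varphi(p)+\delta-\varphi(p-2u)\le\varphi(p)+2s^Tu+\delta\le2\varphi(p+u)-\varphi(p)+\delta .$$

*The random set.* Define

$$N_\lambda(p):=\{y\in Y:\lambda\circ b\in p+M(p),\ \ \lambda^Ta-g(\lambda\circ b)\le3\delta\}$$

and $\Lambda(p):=\{\lambda:N_\lambda(p)\ne\emptyset\}\subset[-2,2]^K$. The triples $(p,\lambda,y)$ with $y\in N_\lambda(p)$ form a compact set, which ensures measurability. By (3.1), $N_\lambda(p)$ is convex.

Apply (3.2) with $\ell=f(y,\cdot)$. The second inequality gives $N_\lambda(p)\subset S_{7\delta}(p)$. The first shows that each $y\in S_\delta(p)$ lies in $N_\lambda(p)$ whenever $\lambda\circ b\in p+M(p)$. These $\lambda$ have volume at least $2^{-K}\operatorname{vol}M(p)$. So for $\lambda$ uniform in $\Lambda(p)$, the set $N_\lambda(p)$ contains $y$ with probability at least $1/R(p)$, where

$$R(p):=2^K\,\frac{\operatorname{vol}\Lambda(p)}{\operatorname{vol}M(p)} .$$

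*Each $\lambda$ serves only one cap.* Fix $\lambda$. By (3.1), the convex set $\{(\lambda\circ b,\lambda^Ta):y\in Y\}$ lies on or above the graph of $g$. Separation gives an affine $\ell_\lambda\ge g$ with $\ell_\lambda(\lambda\circ b)\le\lambda^Ta$ on $Y$.

If $\lambda\in\Lambda(p)$, then $\ell_\lambda-g\le3\delta$ somewhere in $p+M(p)$. By (3.2), $\ell_\lambda(p)-g(p)\le7\delta$. After subtracting $\min_B(\ell_\lambda-g)$ from $\ell_\lambda$, we see that $\{p\in B:\lambda\in\Lambda(p)\}$ lies in one $7\delta$-cap. It therefore lies in one member of the family $\mathcal C$ that Lemma 3.1 provides for $7\delta$.

*Averaging.* For each $C\in\mathcal C$, remove from $B$ the shell $C\setminus\big(o_C+(1-\eta)(C-o_C)\big)$. The shells have total volume $O(\eta)$. Call the remaining set $G$.

If $p\in G\cap C$, then $p+\eta E_C\subset C$. On $C$, the function $g$ is within $O(\delta)$ of an affine function. So $2g(p)-g(p+w)-g(p-w)=O(\delta)$ for $w\in\eta E_C$. This expression is convex in $w$ and vanishes at $0$. Hence $M(p)\supset c\eta E_C$ for a constant $c>0$, and

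$$\operatorname{vol}C=O(\eta^{-K})\operatorname{vol}M(p).$$

By the preceding step and Fubini's theorem,

$$\int_GR(p)\,dp=2^K\int_{[-2,2]^K}\ \int_{\{p\in G:\,\lambda\in\Lambda(p)\}}\frac{dp}{\operatorname{vol}M(p)}\,d\lambda=O(\eta^{-K}).$$

Thus $R(p)\le\eta^{-K-1}$ outside a subset of $B$ of volume $O(\eta)$.

Finally, let $p\in\mathbb S$ and $s\in[1/2,1]$. Then $S_\delta(p)\subset S_\delta(sp)$ and $S_{7\delta}(sp)\subset S_{14\delta}(p)$. So $p$ is $(\eta^{-K-1},\delta)$-regular unless all these points $sp$ are exceptional, which has probability $O(\eta)$. Rescaling $\eta$ completes the proof. ∎

## 4. Adaptive Branch and Merge Algorithm

The algorithm alternates between subdividing cells and merging them. It does not need to know $R$ or the sets $N_\lambda(p)$.

We may assume that $\epsilon<1$ is a power of two. Choose a rational $\hat p$ with $\|\hat p\|_1\le1$ and $\|\hat p-p\|_1\le\epsilon/4$. Put $\hat f:=f(\cdot,\hat p)$, $\hat g:=\min_Y\hat f$ and $D:=2K$. For an incumbent value $\theta\in[-1,1]$, let

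$$F_\theta(y):=(\hat f(y)-\theta)\prod_kb_k .$$

This is a polynomial on $\mathbb R^D$ of degree at most $K$ with bounded coefficients.

### 4.1. Spanners and Frames

A *spanner* of a polytope $Z\subset Y$ is a tuple $z_0,\dots,z_D\in Z$, possibly with repetitions, such that

$$Z\subset z_0+\sum_{j=1}^D[-2,2]\,(z_j-z_0).$$

One can be found with $O(1)$ linear programs over $Z$, by applying the algorithm of (2) to $Z-z_0$ in its linear span.

Let $v=(v_0,\dots,v_D)$ be points of $Y$, and put $c_0:=4D+1$. Round each $v_j$ to a point $\tilde v_j$ with $O(\log(1/\epsilon))$ bits and coordinate error at most $\epsilon/(1+2c_0D)$. The *frame* of $v$ is the affine map

$$A_v(s,s'):=\tilde v_0+c_0\sum_{j=1}^Ds_j(\tilde v_j-\tilde v_0)+\epsilon s',\qquad(s,s')\in[-1,1]^{2D}.$$

Its image contains $v_0+\sum_j[-c_0,c_0](v_j-v_0)$. A frame *covers* $Z$ if its image contains $Z$. This can be tested by linear programming, since the image has $O(1)$ facets. Each $Z$ is covered by the frame of its own spanner.

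Let $\|F_\theta(A_v)\|$ be the sum of the absolute coefficients of the polynomial $F_\theta(A_v(s,s'))$. Put

$$m_v:=1+\big\lceil8K\|F_\theta(A_v)\|/\delta\big\rceil .$$

The *cost* of the frame is $m_v^{2D}$. If the cube is cut into that many equal subcubes, then $F_\theta$ varies by at most $\delta/4$ on the image of each.

### 4.2. Main Loop

**Algorithm 4.1.** Start with the list of cells $\mathcal Z=\{Y\}$, with $\delta=2$, and with any incumbent in $Y$. Let $\theta$ be its $\hat f$-value. While $\delta>\epsilon/2$, perform the following steps.

1. Compute a spanner of each cell. Let $\mathcal V$ be the set of all spanner points.
2. *Merge.* Cover all cells by frames $A_v$ with $v\in\mathcal V^{D+1}$. At each step, choose a frame of least cost per newly covered cell.
3. *Branch.* Cut the cube of each chosen frame into $m_v^{2D}$ equal subcubes $Q$. For each non-empty $Z=A_v(Q)\cap Y$, find a point $y_Z\in Z$.
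4. *Bound.* Replace $\mathcal Z$ by the list of these $Z$ that satisfy $F_\theta(y_Z)\le\delta/4$.
5. Update the incumbent and $\theta$ using the points $y_Z$. Multiply $\delta$ by $1-2^{-K-2}$.

Return the incumbent. All linear programs are solved in the original variables, so a preimage in $\mathcal X$ is available.

## 5. Convergence Analysis

**Proposition 5.1.** *Fix a minimizer $y^*$ of $\hat f$. Initially and after each iteration, some cell contains $y^*$, $\theta\le\hat g+\delta$, and $\hat f\le\hat g+2\delta$ on every cell. The algorithm returns an $\epsilon$-optimal point after $O(\log(1/\epsilon))$ iterations.*

*Proof.* The three assertions hold initially because $|\hat f|\le1$. Consider an iteration, and recall that $1\le\prod_kb_k\le2^K$ on $Y$.

A new cell containing $y^*$ satisfies $F_\theta(y_Z)\le\hat g-\theta+\delta/4$, so it is kept. Either $\theta-\hat g\le\delta/2$ already, or this cell has $F_\theta(y_Z)\le-\delta/4$ and $\theta$ drops by at least $2^{-K-2}\delta$. This gives the second assertion.

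On a kept cell, $F_\theta\le\delta/2$, so $\hat f\le\hat g+3\delta/2$. This gives the third assertion for the new $\delta$. At termination, $\theta\le\hat g+\epsilon/2$, and $|\hat f-f(\cdot,p)|\le\epsilon/4$ on $Y$. ∎

**Lemma 5.2.** *Suppose an iteration starts with $n$ cells and $p$ is $(R,3\delta)$-regular. Then the chosen frames have total cost $O(R^{4K^2+1})(1+\ln n)$.*

*Proof.* By Proposition 5.1 and $\delta>\epsilon/2$, all cells lie in $S_{3\delta}(p)$. Let $N\subset S_{42\delta}(p)$ be the random convex set given by regularity. On $N$ we have $|F_\theta|=O(\delta)$.

Let $\Sigma:=\{s\in\mathbb R_+^D:\sum_js_j\le1\}$. For a cell with spanner $z_0,\dots,z_D$, consider the fraction of $\Sigma$ that $s\mapsto z_0+\sum_js_j(z_j-z_0)$ maps into $N$. Its expectation is at least $1/R$. So with probability at least $1/(2R)$, it is at least $1/(2R)$. We then say that $N$ *catches* the cell.

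For a caught cell, the preimage of $N$ in $\Sigma$ contains a ball of radius at least a constant times $1/R$. Indeed, its John ellipsoid has bounded axes and volume at least a constant times $1/R$. Hence all spanner points of caught cells lie in the convex set

$$N':=N+cR\,(N-N),$$

for a constant $c$. Every point of $N'$ can be written as $y+(1+cR)(y'-y)$ with $y,y'\in N$. Lagrange interpolation on the segment $[y,y']$ gives $|F_\theta|=O(R^K\delta)$ on $N'$.

Suppose some cell is caught. Among the spanner points of caught cells, fix $v_0$. Choose $v_1,\dots,v_D$ among them so that the vectors $v_j-v_0$ form a basis of maximum volume for the span of all differences, padding with copies of $v_0$ if necessary. By Cramer's rule, all these spanner points lie in $v_0+\sum_j[-1,1](v_j-v_0)$. Since $c_0=4D+1$, the frame $A_v$ covers every caught cell.

The polynomial $F_\theta(v_0+\sum_js_j(v_j-v_0))$ is $O(R^K\delta)$ on $\Sigma$. Its coefficients therefore satisfy the same bound. Dilation by $c_0$ changes them by a constant factor. Rounding and the term $\epsilon s'$ add $O(\epsilon)=O(\delta)$. Thus $A_v$ has cost $O(R^{4K^2})$.

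If $n'$ cells are still uncovered, some outcome of $N$ catches at least $n'/(2R)$ of them. The greedy step therefore pays $O(R^{4K^2+1})/n'$ per newly covered cell. Summing the harmonic series proves the lemma. ∎

**Theorem 5.3.** *Theorem 1.1 holds for $\mathcal U=\{p\}$, also when $\mathcal X$ is given by a separation procedure as in Section 3.*

*Proof.* Run Algorithm 4.1 on every piece with the same $\hat p$, and return the best incumbent. This is correct by Proposition 5.1.

The pieces and the values of $\delta$ do not depend on $p$. By Theorem 3.2 and a union bound, with probability at least $1-\eta$, the vector $p$ is $(R,3\delta)$-regular for all of them. Here $R$ is polynomial in $L$, $\log(1/\epsilon)$ and $1/\eta$.

By Lemma 5.2, an iteration with $n$ cells creates at most $H(1+\ln n)\le2H\sqrt n$ subcubes, where $H=O(R^{4K^2+1})$. By induction, there are never more than $4H^2$.

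Each cell is described by $Y$, one rounded frame and one subcube, so encoding lengths do not accumulate. Every iteration therefore takes polynomial time. ∎

## 6. Distributionally Robust Linear Fractional Programming

### 6.1. Polyhedral Ambiguity Sets

We store a string of digits in one variable $t$ and use two ratios to penalize fractional digits. The difficulty is that the unknown pair $(p,\Delta)$ adds a term $-\xi t$ to the objective, and this term overwhelms the penalty.

Our instance lets its leading digits match the base-40 digits of $\xi$. Relative to the scale of $t$, each matched digit reduces the unwanted term by a factor of 40 and the penalty by only 38. After enough digits the penalty dominates, and the remaining digits can encode a formula. The gain from 40 to 38 uses the freedom to choose among many worst-case distributions.

Notation introduced in this subsection is local to it.

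#### 6.1.1. A Staircase

For digits $c\in\{0,\dots,39\}$, define

$$w_c=\binom{3c/2}{3},\qquad P_c=\begin{pmatrix}1&0\\3/4&1/4\end{pmatrix}\qquad(c\le19),$$

$$w_c=\binom{34}{8+3(c-20)/2},\qquad P_c=\begin{pmatrix}1/4&3/4\\0&1\end{pmatrix}\qquad(c\ge20).$$

Let $\Phi_c(T):=(w_c+P_c^{-1}T)/38$.

**Lemma 6.1.** *Each $\Phi_c$ maps $[0,1]^2$ into itself. For digits $c\ne z$, points $T,T'\in[0,1]^2$ and any probability vector $\ell\in\mathbb R^2$,*

$$\operatorname{sign}(c-z)\ \ell^TP_z\big(\Phi_c(T')-\Phi_z(T)\big)\ge\frac1{304}.$$

*Proof.* For $c\le19$, we have $P_c^{-1}T=(T_1,4T_2-3T_1)$, so $38\Phi_c(T)\in[0,29.5]\times[0,7]$. For $c\ge20$, we have $P_c^{-1}T=(4T_1-3T_2,T_2)$, so $38\Phi_c(T)\in[31,38]\times[8,37.5]$. This proves the first assertion. Since $\ell^TP_z$ is a probability vector, it also proves the second when $c$ and $z$ lie in different halves.

If they lie in the same half, then

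$$38\,\ell^TP_z\big(\Phi_c(T')-\Phi_z(T)\big)=\tfrac32(c-z)\mu+\ell^T(T'-T),$$

where $\mu\ge3/4$ is a coordinate of $\ell^TP_z$. The last term has absolute value at most 1, and $9/8-1=38/304$. ∎

#### 6.1.2. The Digit Polytope

Fix a number $n$ of levels and set

$$\beta:=\frac{\omega^2}{60},\quad\nu:=\frac{\omega^2\beta}4,\quad\tau_0:=10^{-5},\quad\tau_i:=\tau_0\min\{1,\nu(20/19)^{i-1}\}\quad(i\ge1).$$

Let $h_i:=\tau_1\cdots\tau_i$, with $h_0=1$, and let $o_{ic}:=c(1-\tau_i)/39$. For each $i$, the forty intervals $[o_{ic},o_{ic}+\tau_i]$ are disjoint. The first starts at 0 and the last ends at 1.

Define functions $\Psi_i$ on $[0,1]$ backwards from $\Psi_{n+1}(t):=t/2$. The function $\Psi_i$ is continuous, vanishes at 0, has slope $c/40$ on the gap just before interval $c$, and satisfies

$$\Psi_i(o_{ic}+\tau_it)=\Psi_i(o_{ic})+\frac{\tau_i}{40}\big(ct+\Psi_{i+1}(t)\big),\qquad t\in[0,1].\tag{6.1}$$

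By induction, $\Psi_i$ is convex with slopes in $[0,1]$. Also $\Psi_i'(t)+\Psi_i'(1-t)=1$ almost everywhere, so $\Psi_i(1)=1/2$. The rational numbers $\Psi_i(o_{ic})$ can therefore be computed in polynomial time.

A *state* is a vector $X=(t,\psi,T,W)\in\mathbb R\times\mathbb R\times\mathbb R^2\times\mathbb R^2$. Define affine maps

$$\mathcal F_{ic}(X):=\Big(o_{ic}+\tau_it,\ \ \Psi_i(o_{ic})+\tfrac{\tau_i}{40}(ct+\psi),\ \ \Phi_c(T),\ \ o_{ic}\Phi_c(T)+\tfrac{\tau_i}{38}(tw_c+P_c^{-1}W)\Big).$$

The *digit polytope* has states $X_1,\dots,X_{n+1}\in[0,1]^6$ with $X_{n+1}=0$, and a probability vector $\pi_i$ on the digits for each level $i\le n$. Its constraints are

$$X_{i+1}=\sum_c\pi_{ic}X^{ic},\qquad X_i=\sum_c\pi_{ic}\mathcal F_{ic}(X^{ic}),\qquad X^{ic}\in[0,1]^6.\tag{6.2}$$

As usual in disjunctive programming (3), we take the products $\pi_{ic}X^{ic}\in[0,\pi_{ic}]^6$ as variables. Then (6.2) is a linear system with $O(n)$ variables and constraints.

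Write $X_1=(t,\psi,T,W)$. Let $I\subset[0,1]$ be a rational interval of length $\omega$, with trisection points $\lambda',\lambda''$. Let $H$ be the inverse of the matrix with rows $(\lambda',1-\lambda')$ and $(\lambda'',1-\lambda'')$. Its entries have absolute value at most $3/\omega$. Define two linear ratios

$$r_k:=\frac{t+\beta(HW)_k}{1+\beta(HT)_k},\qquad k=1,2.\tag{6.3}$$

Their denominators $b_k$ are within $\omega/10$ of 1, and $|r_k|\le2$.

To *round* a point of the polytope, let $z_i$ be an integer nearest to $\sum_cc\,\pi_{ic}$. We measure the distance from integrality by

$$\rho_i:=1-\pi_{i,z_i},\qquad\Pi:=\tau_0\sum_{i=1}^n38^{1-i}h_{i-1}\rho_i .$$

**Proposition 6.2.**

1. *For every digit string $z$, the polytope has a point with $\pi_{i,z_i}=1$ for all $i$, $r_1=r_2=t$ and $\psi=\Psi_1(t)$. If $z$ begins with the first $m$ base-40 digits of $\xi\in[0,1]$, then this point satisfies*
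$$\psi-\xi t\le\min_{s\in[0,1]}\big(\Psi_1(s)-\xi s\big)+40^{-m}h_m.\tag{6.4}$$
2. *For every point of the polytope there is $\lambda\in I$ such that*
$$\lambda r_1+(1-\lambda)r_2\ge t+\tfrac\beta2\Pi,\qquad\psi\ge\Psi_1(t)-\nu\Pi.\tag{6.5}$$

*Proof.* Write $X_i=(t_i,\psi_i,T_i,W_i)$.

*Part 1.* Take $X_i=\mathcal F_{i,z_i}(X_{i+1})$. The identities $\psi_i=\Psi_i(t_i)$ and $W_i=t_iT_i$ pass from level $i+1$ to level $i$. Hence all states lie in $[0,1]^6$, and $r_1=r_2=t$.

The first $m$ digits confine $t$ to an interval of length $h_m$. Put $\xi^-:=\sum_{i\le m}z_i40^{-i}$. By (6.1), the slopes of $\Psi_1$ on this interval lie in $[\xi^-,\xi^-+40^{-m}]$, a range that contains $\xi$. To the left the slopes are at most $\xi^-$, and to the right they are at least $\xi^-+40^{-m}$. So $\Psi_1(s)-\xi s$ attains its minimum on the interval and varies there by at most $40^{-m}h_m$.

*Part 2.* Fix a level $i$. Let $\mathbb E$ denote expectation over $c\sim\pi_i$. Write $z=z_i$ and $X^{ic}=(t^c,\psi^c,T^c,W^c)$, choosing any point of $[0,1]^6$ when $\pi_{ic}=0$. Put $C_i:=W_i-t_iT_i$. From (6.2),

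$$C_i=\frac{1-\tau_i}{39}\,\mathbb E\big[(c-\mathbb Ec)\big(\Phi_c(T^c)-\Phi_z(T^z)\big)\big]+\tau_i\Big\{\mathbb E\,\frac{t^cw_c+P_c^{-1}W^c}{38}-t_{i+1}\,\mathbb E\,\Phi_c(T^c)\Big\}.\tag{6.6}$$

Choose any probability vector $\ell_{n+1}$, and define probability vectors $\ell_i^T:=\ell_{i+1}^TP_{z_i}$.

For $c\ne z$, the number $c-\mathbb Ec$ has the sign of $c-z$ and absolute value at least $1/2$. By Lemma 6.1, the inner product of $\ell_i$ with the first term of (6.6) is at least $\rho_i/(80\cdot304)\ge4\tau_0\rho_i$.

Inside the braces, replace $w_c,P_c,\Phi_c$ by $w_z,P_z,\Phi_z$. The result is exactly $P_z^{-1}C_{i+1}/38$. The replacement affects only an event of probability $\rho_i$. Both before and after it, the two integrands have coordinates in $[-1,1]$ and $[0,1]$ respectively. So each coordinate changes by at most $3\rho_i$. Since $\tau_i\le\tau_0$,

$$\ell_i^TC_i\ge\tau_0\rho_i+\frac{\tau_i}{38}\,\ell_{i+1}^TC_{i+1}.$$

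As $C_{n+1}=0$, it follows that $\ell_1^TC_1\ge\Pi$.

Now $r_k=t+\beta(HC_1)_k/b_k$. The vector $\mu^T:=\ell_1^TH^{-1}$ is a probability vector with $\mu_1$ between $\lambda'$ and $\lambda''$. Put $\lambda:=\mu_1b_1/\mu^Tb$. Then $|\lambda-\mu_1|=\mu_1\mu_2|b_1-b_2|/\mu^Tb<\omega/3$, so $\lambda\in I$. Moreover,

$$\lambda r_1+(1-\lambda)r_2=t+\beta\,\frac{\ell_1^TC_1}{\mu^Tb}\ge t+\frac\beta2\Pi .$$

It remains to bound $\psi$. Since $\Psi_{i+1}$ is 1-Lipschitz,

$$\mathbb E\Psi_{i+1}(t^c)-\Psi_{i+1}(t_{i+1})\le\mathbb E|t^c-t_{i+1}|\le2\,\mathbb E|t^c-t^z|\le2\rho_i .$$

By (6.1) and the convexity of $\Psi_i$,

$$\begin{aligned}\psi_i&=\mathbb E\Psi_i(o_{ic}+\tau_it^c)+\tfrac{\tau_i}{40}\big(\psi_{i+1}-\mathbb E\Psi_{i+1}(t^c)\big)\\&\ge\Psi_i(t_i)+\tfrac{\tau_i}{40}\big(\psi_{i+1}-\Psi_{i+1}(t_{i+1})-2\rho_i\big).\end{aligned}$$

Thus $\psi\ge\Psi_1(t)-2\sum_i40^{-i}h_i\rho_i$. The bound $\tau_i\le\tau_0\nu(40/38)^{i-1}$ shows that the subtracted term is at most $\nu\Pi$. ∎

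#### 6.1.3. Total Variation and Wasserstein Ambiguity Sets

Let $J=1$ in setting (TV) and $J=(K-2)/2$ in setting (W). Put $\bar r:=J/\omega$.

**Proposition 6.3.** *There are an interval $I\subset[0,1]$ of length $\omega$ and a vector $\sigma\in\mathbb R^K$, both rational and depending only on $K$ and $\omega$, with the following property. For each $(p,\Delta)\in\Omega$ there are $\sigma_0\in\mathbb R$ and $Q_0,\dots,Q_J\in[\omega,1]$ such that*

$$\max_{q\in\mathcal U}q^T(r+\sigma)\ \ge\ \sigma_0+Q_0r_0+\sum_{j=1}^JQ_j\big(\lambda_jr_{2j-1}+(1-\lambda_j)r_{2j}\big)\tag{6.7}$$

*for all $\lambda_1,\dots,\lambda_J\in I$ and all $r\in[-\bar r,\bar r]^K$ whose coordinates beyond $2J$ share a value $r_0$. Equality holds if $r_{2j-1}=r_{2j}$ for all $j\le J$.*

*Proof.* **(TV).** Take $I=[(1-\omega)/2,(1+\omega)/2]$ and $\sigma=(2\bar r,2\bar r,0,\dots,0)$. Put $Q_1=p_1+p_2+\Delta$, $Q_0=1-Q_1$ and $\sigma_0=2\bar rQ_1$.

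Remove mass $\Delta$ from the scenarios $k>2$, and set $q_1=\lambda_1Q_1$ and $q_2=(1-\lambda_1)Q_1$. Both are at least $(Q_1-\omega)/2\ge\max(p_1,p_2)$. Hence $q\in\mathcal U$, which gives (6.7).

If $r_1=r_2$, then $r+\sigma$ takes one value on $\{1,2\}$ and one value, which is no larger, elsewhere. No member of $\mathcal U$ puts more than $Q_1$ on $\{1,2\}$, so equality holds.

**(W).** Take $I=[1-\omega,1]$ and the ultrametric

$$d_{2j-1,2j}=\omega\ \ (j\le J),\qquad d_{K-1,K}=1/\omega,\qquad d_{kl}=2\bar r+1/\omega\ \text{ for all other pairs}.\tag{6.8}$$

Let $\sigma_{2j-1}=d_{2j-1,2j}$ and $\sigma_{2j}=0$ for $j\le J+1$. Put $Q_j=p_{2j-1}+p_{2j}$ for $1\le j\le J$, $Q_0=p_{K-1}+p_K$ and $\sigma_0=p^T\sigma+\Delta$.

For $j\le J$, move mass $\lambda_jQ_j-p_{2j-1}\in[0,p_{2j}]$ from scenario $2j$ to scenario $2j-1$. In total this costs at most $\omega\le\Delta$. Spend the rest of the budget moving mass from $K$ to $K-1$. This needs mass at most $\omega\le p_K$. The resulting $q$ has $q^T\sigma=\sigma_0$, which gives (6.7).

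If $r_{2j-1}=r_{2j}$ for all $j$, then $r+\sigma$ is 1-Lipschitz for $d$. So $q^T(r+\sigma)\le p^T(r+\sigma)+\Delta$ on $\mathcal U$, and equality holds. ∎

#### 6.1.4. The Reduction

*Proof of Theorem 1.2.* After adding $O(1)$ variables, we may assume that each clause involves three distinct variables. Choose a constant $n_0$ with $(20/19)^{n_0}\ge4J/(\omega\nu\tau_0)$, and put

$$n_2:=\lceil N/J\rceil,\qquad n_1:=300n_2+n_0,\qquad n:=n_1+n_2 .$$

Take $J$ copies of the digit polytope, marked by superscripts $j$, with the interval $I$ of Proposition 6.3. Assign each Boolean variable its own pair $(j,i)$ with $i>n_1$. Give it the value $\sum_{c\text{ odd}}\pi^j_{ic}$, and give its negation the complementary value. Require the three literal values in each clause to sum to at least 1.

This defines $\mathcal X$. It is non-empty, because the average of the points for the all-0 and all-1 strings gives every literal the value $1/2$.

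Let $r_{2j-1},r_{2j}$ be the ratios (6.3) of copy $j$. For $k>2J$, let

$$r_k=r_0:=\frac1\omega\sum_{j=1}^J(\psi^j-t^j),$$

with denominator 1. Then $\|r\|_\infty\le\bar r$. Set

$$\gamma:=r+\sigma,\qquad\zeta:=\nu\tau_038^{-n}h_n,\qquad\epsilon:=\zeta/2 .$$

The construction takes polynomial time and does not use $(p,\Delta)$.

Now fix any $(p,\Delta)\in\Omega$. Put $\Theta:=Q_0/\omega\in[1,1/\omega]$ and $\xi_j:=1-Q_j/\Theta\in[0,1]$. Define

$$\vartheta_0:=\sigma_0+\Theta\sum_j\min_{s\in[0,1]}\big(\Psi_1(s)-\xi_js\big).$$

By (6.5) and (6.7), the objective value of any feasible point is at least

$$\sigma_0+\sum_j\Big[\Theta\big(\Psi_1(t^j)-\xi_jt^j\big)+\big(Q_j\beta/2-\Theta\nu\big)\Pi^j\Big]\ \ge\ \vartheta_0+\zeta\sum_{i,j}\rho_i^j.\tag{6.9}$$

Here we used $Q_j\beta/2-\Theta\nu\ge\omega\beta/4\ge\nu$.

Suppose the formula is satisfiable. In copy $j$, take the first $n_1$ digits from $\xi_j$, and take the remaining digits in $\{0,1\}$ according to a satisfying assignment. This point is feasible. By (6.4) and equality in (6.7),

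$$\vartheta^*-\vartheta_0\le\frac J\omega\,40^{-n_1}h_{n_1}=\zeta\cdot\frac J{\omega\nu\tau_0}\Big(\frac{19}{20}\Big)^{n_1}\Big(\frac{38}{\tau_0}\Big)^{n_2}\le\frac\zeta4 .$$

The equality uses $\tau_i=\tau_0$ for $i>n_0$. The last step uses $(20/19)^{300}>4\cdot10^6>38/\tau_0$.

By (6.9), every $\epsilon$-optimal point has $\sum_{i,j}\rho_i^j\le3/4$. Declare a variable true when its rounded digit $z_i^j$ is odd. A false literal then has value at most the corresponding $\rho_i^j$. A false clause would have total value at most $3/4$, contrary to feasibility. So the assignment satisfies the formula.

Finally, $\log_2(1/\epsilon)\le22n+O_{K,\omega}(1)\le7000N/J+O_{K,\omega}(1)$. In setting (W), $J\ge K/4$. ∎

*Proof of Corollary 1.3.* The set $\Omega$ has positive measure. Draw $(p,\Delta)$ uniformly, generating digits on demand. Run the algorithm on the instance of Theorem 1.2 for $T$ steps, round its output, and test the assignment. A satisfiable formula is recognized with probability bounded away from zero, and an unsatisfiable one is never accepted. Repetition proves part 1.

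If $T=\epsilon^{-cK}L^{O(1)}$ in setting (W), this procedure takes time $2^{cCN}N^{O(1)}$. The randomized form of the hypothesis of (16) asserts that 3-SAT has no bounded-error algorithm with running time $2^{c'N}N^{O(1)}$, for some $c'>0$. Take $c=c'/C$. ∎

**Remark 6.4.** Adding a common constant to the ratios makes all numerators non-negative, as assumed in (19).

One can also make (6.8) equal to the $\ell_1$ distance between the scenario data, which is the metric used in the experiments of (19). The metric (6.8) is $\omega$ times the discrete metric plus a non-negative combination of cut metrics. It therefore lies in the interior of the cone generated by the cut metrics. Multiply all numerators and denominators by a small common factor. Then $d$ minus the existing $\ell_1$ distance is still in that cone. Realize each weighted cut by a new variable, fixed at zero, whose numerator coefficient equals the weight on one side of the cut and zero on the other.

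### 6.2. Divergence-based Ambiguity Sets

We now complete the proof of Theorem 1.1. We reduce (1.1) to a search over one dual variable, in which each evaluation is a stochastic program.

#### 6.2.1. Dual Reformulation

In this subsection, $\omega$ is a power of two with $\omega\le\min(p_1,\dots,p_K,\Delta)\le4\omega$. Scale the ratios and $\epsilon$ so that $|\gamma_k|\le1/4$. Let $s_0:=c\,\omega\epsilon$ for a small constant $c$.

The value $\min_x\max_k\gamma_k(x)$ can be approximated by bisection and linear programming. After subtracting a constant from all ratios, we may assume that

$$|\gamma_k|\le1,\qquad0\le\min_x\max_k\gamma_k(x)\le s_0/4.\tag{6.10}$$

Define $G(s,x):=s\,h\big(\sum_kp_ku(\gamma_k(x)/s)\big)$ for $s>0$, with the following choices.

| Divergence | $u(z)$ | $h(v)$ | $\alpha$ | $\xi$ |
|---|---|---|---|---|
| Kullback–Leibler | $e^z$ | $\ln v$ | $1$ | $\Delta$ |
| Modified $\chi^2$ | $(1+z)_+^2$ | $\sqrt v$ | $\sqrt{1+\Delta}$ | $-1/\alpha$ |
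| Hellinger | $1/(1-z)$ | $-1/v$ | $(1-\Delta/2)^2$ | $1/\alpha$ |

In the Hellinger case, $G=+\infty$ unless every $\gamma_k(x)<s$. In all cases $\xi$ has density at most 6, and $\xi+h(1)\ge\Delta/4$.

Lagrangian duality (6; 12), with one of the two multipliers eliminated, gives

$$\max_{q\in\mathcal U}q^T\gamma(x)=\alpha\inf_{s>0}\big(\xi s+G(s,x)\big)$$

for the first and third rows. For the second row it gives

$$\max_{q\in\mathcal U}q^T\gamma(x)=\inf_{s\in\mathbb R}\Big(-s+\alpha\Big(\sum_kp_k(\gamma_k(x)+s)_+^2\Big)^{1/2}\Big).$$

This expression equals $\alpha(\xi s+G(s,x))$ for $s>0$, and it is non-negative for $s\le0$.

Put $V(s):=\inf_xG(s,x)$ and $\Gamma(s):=\xi s+V(s)$. By (6.10), the argument of $h$ is always at least $\omega$. For $s\ge s_0$ its minimum over $x$ is attained and is at most 2. Also $G(s,x)\ge h(1)s-1$. These facts give

$$\Gamma(s)\ge-O(s/\omega),\qquad\Gamma(s_0)\le O(s_0),\qquad\Gamma(s)\ge\omega s/4-1 .$$

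Hence $\alpha\min\{\Gamma(s):s_0\le s\le8/\omega\}$ lies between $\vartheta^*$ and $\vartheta^*+O(s_0/\omega)$. Moreover, $\alpha(\xi s+G(s,x))$ always bounds the objective value of $x$ from above. It therefore suffices to minimize $\Gamma$ on $[s_0,8/\omega]$ within $O(\epsilon')$, where $\epsilon':=c\epsilon$, and to return the associated $x$.

#### 6.2.2. Evaluation Problem

Fix a rational $s\ge s_0$. A minimizer of $G(s,\cdot)$ satisfies

$$u(\gamma_k(x)/s)\le2/\omega\quad\text{for all }k.\tag{6.11}$$

Choose a rational $\bar z$ with $2/\omega\le u(\bar z)\le4/\omega$. We may add the linear constraints $a_k\le s\bar zb_k$.

Approximate $u$ on $[-1/s_0,\bar z]$ by a rational convex piecewise linear function $\hat u$. To do so, interpolate $u(z)+\tau z^2$ on a uniform grid of mesh $d$, with values rounded to within $\tau d^2/2$. The second differences remain non-negative. An error of at most $c\,\omega^2\epsilon'/s$ needs only polynomially many bits for $\tau$ and $d$.

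Introduce variables $A_k$ with

$$b_k\,\hat u\big(a_k/(sb_k)\big)\le A_k\le(5/\omega)\,b_k .$$

Each piece of $\hat u$ contributes one linear inequality. A violated one can be found by locating the relevant grid interval, so this polytope has a polynomial-time separation procedure.

Apply Theorem 5.3 to $\sum_kp_kA_k/b_k$. Since $h$ is $\omega^{-2}$-Lipschitz on $[\omega,\infty)$, this evaluates $\Gamma(s)$ within $\epsilon'$ and supplies a corresponding $x$. For fixed $s$, $\omega$ and $\epsilon$, the auxiliary instance does not depend on $(p,\Delta)$.

#### 6.2.3. Search over the Dual Variable

Cover $[s_0,8/\omega]$ by intervals $[2^is_0,2^{i+1}s_0]$, and cut each into $4/\omega$ equal parts.

**Lemma 6.5.** *Let $I$ be one of these parts, with left endpoint $s_I$. Put $M:=C'\omega^{-5}/s_I$ for a large constant $C'$. For each $s\in I$ there is a number $\chi(s)$, independent of $\Delta$, such that*

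$$V(s')\le V(s)+\chi(s)(s'-s)+M(s'-s)^2\qquad\text{for all }s'\in I.\tag{6.12}$$

*Proof.* Let $x$ minimize $G(s,\cdot)$, and put $z_k:=\gamma_k(x)/s'$. From (6.11) and $s/s'\le1+\omega/4$, we get $z_k^2u''(z_k)=O(\omega^{-3})$ in all three cases. In the Hellinger case, this uses $z_k\le1-\omega/4$.

The function $G(\cdot,x)$ has a Lipschitz derivative on $I$. Since $h''\le0$ and $0<h'\le\omega^{-2}$ on $[\omega,\infty)$,

$$\partial_s^2G(s',x)\le\frac{\omega^{-2}}{s'}\sum_kp_kz_k^2u''(z_k)\le M$$

almost everywhere. Take $\chi(s):=\partial_sG(s,x)$ and use $V\le G(\cdot,x)$. ∎

*Proof of Theorem 1.1 for divergence balls.* Search each $I$ by bisection. At depth $j$, the active intervals have length $d=2^{-j}|I|$. Evaluate $\Gamma$ within $\epsilon'$ at their endpoints. Stop if $Md^2\le\epsilon'$. Otherwise, bisect each active interval that has an endpoint estimate within $3Md^2$ of the best estimate in $I$, and discard the others.

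Let $\Gamma^*:=\min_I\Gamma$. By (6.12), an interval containing a minimizer has an endpoint with $\Gamma\le\Gamma^*+Md^2$. So it is never discarded, and the search ends within $O(\epsilon')$ of $\Gamma^*$. This proves correctness.

A bisected interval has an endpoint $s$ with $\Gamma(s)\le\Gamma^*+6Md^2$. Unless $s$ is an endpoint of $I$, applying (6.12) at $s\pm d$ gives

$$|\xi+\chi(s)|\le7Md .$$

Fix a value of $\omega$, and count only outcomes in which the algorithm uses it. For any given $p$, the last event has probability $O(Md)$ over $\Delta$. There are $2^j$ intervals at depth $j$, and at most two of them touch the ends of $I$. So the probabilities of bisecting them have upper bounds that do not depend on $p$ and sum to $O(1+M|I|)=O(\omega^{-4})$. Summed over all depths and all $I$, these bounds give a number $E$ that is polynomial in $1/\omega$ and $\log(1/\epsilon)$.

The expected number of evaluations is thus $O(E)$. By Theorem 5.3, the evaluation at a fixed grid point is slow only for $p$ in a set of probability $\eta'$. Because the bounds above hold for each $p$, the probability of performing any slow evaluation is $O(E\eta')$.

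With probability $1-O(\eta)$ we have $\omega\ge\eta$, which leaves $O(\log(2/\eta))$ values of $\omega$. Sum over them, apply Markov's inequality to the number of evaluations, and choose $1/\eta'$ polynomially large. Rescaling $\eta$ gives the stated running time. ∎

## 7. Concluding Remarks

With a fixed number of scenarios, the choice of ambiguity set can change the typical dependence on accuracy exponentially. Random probabilities and radii suffice for a polynomial in $\log(1/\epsilon)$ in the stochastic model and for three standard divergences. For the Wasserstein balls of setting (W), the randomized exponential time hypothesis implies that the exponent $K/2$ in (19) can be improved by at most a constant factor.

The degree $C_K$ in Theorem 1.1 grows with $K$, and we do not claim that Algorithm 4.1 is practical. That theorem is a tail bound and does not give polynomial expected time. Theorem 1.2 allows every $(p,\Delta)\in\Omega$, but it keeps the scenario data and the ground metric fixed. The mean-covariance ambiguity set, and the best constant in Corollary 1.3, remain open.

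## References

1. G. Antonelli and R. Young, *Vertical Curves and Vertical Fibers in the Heisenberg Group*, preprint, 2024.
2. B. Awerbuch and R. Kleinberg, *Online Linear Optimization and Adaptive Routing*, Journal of Computer and System Sciences, 74 (2008).
3. E. Balas, *Disjunctive Programming: Properties of the Convex Hull of Feasible Points*, Discrete Applied Mathematics, 89 (1998).
4. I. Bárány and D. G. Larman, *Convex Bodies, Economic Cap Coverings, Random Polytopes*, Mathematika, 35 (1988).
5. R. Beier and B. Vöcking, *Typical Properties of Winners and Losers in Discrete Optimization*, SIAM Journal on Computing, 35 (2006).
6. A. Ben-Tal, D. den Hertog, A. De Waegenaere, B. Melenberg, and G. Rennen, *Robust Solutions of Optimization Problems Affected by Uncertain Probabilities*, Management Science, 59 (2013).
7. A. Bose, A. Sinha, and T. Mai, *Scalable Distributional Robustness in a Class of Non-Convex Optimization with Guarantees*, NeurIPS, 2022.
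8. A. Charnes and W. W. Cooper, *Programming with Linear Fractional Functionals*, Naval Research Logistics Quarterly, 9 (1962).
9. V. Chvátal, *A Greedy Heuristic for the Set-Covering Problem*, Mathematics of Operations Research, 4 (1979).
10. D. Depetrini and M. Locatelli, *Approximation of Linear Fractional-Multiplicative Problems*, Mathematical Programming, 128 (2011).
11. S. Dey, C. Kim, and S. Mehrotra, *An Algorithm for Stochastic Convex-Concave Fractional Programs with Applications to Production Efficiency and Equitable Resource Allocation*, European Journal of Operational Research (2024).
12. J. Duchi and H. Namkoong, *Learning Models with Uniform Performance via Distributionally Robust Optimization*, Annals of Statistics, 49 (2021).
13. G. Ewald, D. G. Larman, and C. A. Rogers, *The Directions of the Line Segments and of the r-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space*, Mathematika, 17 (1970).
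14. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
15. T. He, S. Liu, and M. Tawarmalani, *Convexification Techniques for Fractional Programs*, arXiv:2310.08424.
16. R. Impagliazzo and R. Paturi, *On the Complexity of k-SAT*, Journal of Computer and System Sciences, 62 (2001).
17. R. Ji and M. A. Lejeune, *Data-Driven Optimization of Reward-Risk Ratio Measures*, INFORMS Journal on Computing, 33 (2021).
18. J. A. Kelner and E. Nikolova, *On the Hardness and Smoothed Complexity of Quasi-Concave Minimization*, FOCS, 2007.
19. C. Kim and S. Mehrotra, *Solution Approaches to Linear Fractional Programming and Its Stochastic Generalizations Using Second Order Cone Approximations*, SIAM Journal on Optimization, 31 (2021).
20. A. Kozhevnikov, *Roughness of Level Sets of Differentiable Maps on Heisenberg Group*, arXiv:1110.3634.
21. T. Matsui, *NP-Hardness of Linear Multiplicative Programming and Related Problems*, Journal of Global Optimization, 9 (1996).
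22. S. Mittal and A. S. Schulz, *An FPTAS for Optimizing a Class of Low-Rank Functions over a Polytope*, Mathematical Programming, 141 (2013).
23. D. A. Spielman and S.-H. Teng, *Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time*, Journal of the ACM, 51 (2004).
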